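# Learning Oncogenetic Trees in Variational Distance: Near-Quadratic Samples in General, Near-Linear for Sparse Tumors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An oncogenetic tree models the accumulation of genetic aberrations in a tumor. Desper *et al.* (2000) studied trees with $n$ observed leaves and hidden internal vertices. For $k$ independent samples from such a tree, they bounded the expected $L_1$ error of the reconstructed distribution by $O(n^2/\sqrt{kp_{\min}})$, where $p_{\min}$ is the probability of the rarest event. We give two polynomial-time algorithms for the same problem, with no dependence on $p_{\min}$. The first has error $O(n\sqrt{\log n/k})$ on every tree. Under the planted clique hypothesis, no polynomial-time algorithm can lower this exponent of $n$. The second has error $O(M^{3/2}\log^4(nk)\sqrt{n/k})$ whenever the number of aberrations in a tumor has third moment at most $M^3$, with $M\ge1$. For bounded $M$, this is optimal up to the logarithmic factor among all estimators, whatever their running time.

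**Key words:** cancer, oncogenetic trees, sample complexity, ultrametrics, semidefinite programming.

## 1. INTRODUCTION

A genome-wide assay of a tumor reports which aberrations are present, but not how they arose. Tree models seek to recover the dependence among aberrations from many such reports. Tumor samples are scarce, so it matters how many of them a reconstruction method needs.

Desper *et al.* (2000) introduced a model in which the $n$ observed events are the leaves of an unknown tree. They converted pair frequencies into distances and fitted a tree by the method of Agarwala *et al.* (1999). Their main theorem bounds the expected $L_1$ error from $k$ samples by $O(n^2/\sqrt{kp_{\min}})$. Error $\epsilon$ therefore calls for about $n^4/(p_{\min}\epsilon^2)$ samples, which confines the guarantee to a short list of common events. The dependence on $p_{\min}$ can be avoided with the algorithm of Cryan *et al.* (2001), at the price of a polynomial of much higher degree.

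We prove the following for independent samples from an oncogenetic tree.

1. For every tree, $O(n^2\log n/\epsilon^2)$ samples suffice for a simple algorithm based on single linkage.
2. If the number of aberrations per tumor has third moment at most $M^3$, with $M\ge1$, then $nM^3/\epsilon^2$ samples suffice in polynomial time, up to logarithmic factors. This covers the *sparse* case, in which many events are recorded but each tumor carries few.
3. For bounded $M$, the second bound is optimal up to logarithmic factors. Under the planted clique hypothesis, the exponent 2 in the first bound is optimal for polynomial time, and some polynomial dependence on $M$ is unavoidable.

As in the original theorem, these guarantees concern the distribution generated by the output tree. They do not assert that its topology is exact.

Section 2 gives the model and reviews earlier work. Section 3 presents the algorithms and the main theorem. Section 4 proves the lower bounds, and Section 5 lists open questions.

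## 2. TREE MODELS FOR ONCOGENESIS

### 2.1. The model

Let $L$ be a set of $n\ge2$ events. An *oncogenetic tree* $T$ is a rooted tree with leaf set $L$ and a label $p(e)\in(0,1]$ on each edge. Each edge is kept independently with probability $p(e)$. The resulting sample $X$ is the set of leaves still joined to the root. We write $P_T$ for its distribution, and put
$$p_x=\Pr(x\in X),\qquad p_{xy}=\Pr(x,y\in X),\qquad p_{xx}=p_x.$$
Degrees, depth and labels are otherwise unrestricted.

In our output trees, an event that was never observed hangs from the root by an edge of label 0. Replacing these labels by $1/(nk)$ changes the distribution by at most $2/k$ in $L_1$, so the convention is harmless.

### 2.2. The reconstruction problem

**Input:** $k$ independent samples $X_1,\dots,X_k$ from $P_T$, where $T$ is unknown.

**Output:** an oncogenetic tree $T^*$ for which $\|P_T-P_{T^*}\|_1=\sum_{S\subseteq L}|P_T(S)-P_{T^*}(S)|$ is small.

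If running time is ignored, standard hypothesis selection (Devroye and Lugosi, 2001) among the $(nk)^{O(n)}$ trees with rounded labels has error $O(\sqrt{n\log(nk)/k})$. The question is what can be done in polynomial time.

### 2.3. Cavender-Farris trees and earlier bounds

Learning in $L_1$ was studied for Cavender-Farris trees, where a bit mutates symmetrically, by Farach and Kannan (1996) and Ambainis *et al.* (1997). Kandiros *et al.* (2023) learn unrestricted symmetric trees of unknown topology from $O(n^{14}\log n/\epsilon^6)$ samples. They do so by bounding variational distance in terms of pairwise marginals. We follow that general strategy, but their model does not contain ours.

Cryan *et al.* (2001) treat the two-state general Markov model, which does contain ours. Kandiros *et al.* read a sample bound of at least $n^{89}/\epsilon^{18}$ from that proof. Near-linear sample bounds are known for trees without hidden vertices (Daskalakis and Pan, 2021; Bhattacharyya *et al.*, 2021). Oncogenetic trees also occur as models of packet loss, for which Duffield *et al.* (2002) prove consistency and study asymptotic probabilities of topological error.

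### 2.4. Depth functions and ultrametrics

Give edge $e$ the length $-\log p(e)$. Let $h(x,y)$ be the distance from the root to the least common ancestor of $x$ and $y$. Then $p_{xy}=p_xp_ye^{h(x,y)}$, also for $x=y$, and
$$h(x,z)\ge\min\{h(x,y),h(y,z)\}\quad\text{for all }x,y,z. \tag{1}$$
We call any symmetric nonnegative function satisfying (1) a *depth function*.

For $t\ge0$, the relation $h(x,y)>t$ is an equivalence relation on $\{x:h(x,x)>t\}$. Let $\Pi_h(t)$ be its set of classes. For nonempty $A$, let $\mu_h(A)$ be the Lebesgue measure of $\{t\ge 0:A\in\Pi_h(t)\}$.

Every depth function comes from a tree. Indeed, the sets with $\mu_h(A)>0$ are nested or disjoint. Arrange them by inclusion below a root, give the edge into $A$ length $\mu_h(A)$, and hang each event by an edge of length 0 from the smallest set containing it, or from the root if there is none.

Conversely, in any tree with depth function $h$, the edges with descendant leaf set $A$ have total length $\mu_h(A)$. A sample can therefore be generated as follows:
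$$\text{start from all events, and delete each }A\text{ independently with probability }1-e^{-\mu_h(A)}. \tag{2}$$

Off the diagonal, subtracting a depth function from a large constant gives an ultrametric. We use the following result.

**Fact 2.1** (Cohen-Addad *et al.*, 2021). *There are an absolute constant $\alpha\ge1$ and a deterministic polynomial-time algorithm that, given positive numbers on the pairs of a finite set, finds an ultrametric whose total absolute error is at most $\alpha$ times the minimum.*

### 2.5. Two matrix norms

For a real matrix $D$, let $\|D\|_{\infty\to1}=\max\{a^{\mathsf T}Db:\|a\|_\infty,\|b\|_\infty\le1\}$. Let $\gamma_2(G)$ be the minimum of $\max_x\|u_x\|_2\max_y\|v_y\|_2$ over all representations $G(x,y)=\langle u_x,v_y\rangle$.

The function $\gamma_2$ is a norm, is submultiplicative under entrywise products, and does not increase when rows or columns are set to zero. Its balls have semidefinite descriptions. Grothendieck's inequality gives
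$$\Big|\sum_{x,y}D(x,y)G(x,y)\Big|\le2\gamma_2(G)\|D\|_{\infty\to1}. \tag{3}$$
For background, see Alon and Naor (2006) and Linial and Shraibman (2009).

## 3. RECONSTRUCTING ONCOGENETIC TREES

### 3.1. The algorithms

Let $\hat p_{xy}$ be the fraction of samples containing both $x$ and $y$, and put $w_x=\hat p_{xx}$. Both algorithms build a tree on $L'=\{x:w_x>0\}$ in which event $x$ has probability exactly $w_x$. If $L'$ is empty, there is nothing to build.

**Algorithm A.** Start with $r=1/\sqrt k$, and write $z_+=\max(z,0)$.

1. For distinct $x,y\in L'$, set
$$v_r(x,y)=\log\max\Big\{1,\ \frac{(\sqrt{\hat p_{xy}}-r)_+^2}{w_xw_y}\Big\}.$$
2. For $x\ne y$, let $h_r(x,y)$ be the maximum, over paths from $x$ to $y$ in the complete graph on $L'$, of the smallest value of $v_r$ on the path. Set $h_r(x,x)=-\log w_x$.
3. Put $q_{xy}=w_xw_ye^{h_r(x,y)}$. If $\sqrt{q_{xy}}\le\sqrt{\hat p_{xy}}+r$ for all $x,y$, return the tree of $h_r$. Otherwise double $r$ and repeat.

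The function $h_r$ is a depth function. Concatenating paths gives (1) for distinct events, and $\hat p_{xy}\le w_y$ gives $h_r(x,y)\le h_r(x,x)$. Fitting an ultrametric between two bounds in this way goes back to Farach *et al.* (1995). Boix-Adserà *et al.* (2021) use related fitting methods for fully observed trees.

For the second algorithm, call a matrix $c$ on $L'\times L'$ *admissible* if its entrywise logarithm is a depth function and $c(x,x)=1/w_x$. Its tree has pair probabilities $w_xw_yc(x,y)$, and
$$1\le c(x,y)\le\min\{1/w_x,1/w_y\}\le k.$$
Define
$$\ell=\lceil\log_2 2n\rceil,\qquad \beta=\frac1{14(\alpha+1)},\qquad \tau=\frac1{n^2k},\qquad t_i=\tau(1+\beta)^i.$$
Let $I=O(\log(nk))$ be the first index with $t_I\ge k$. Let $\mathcal G$ be the set of matrices with entries in $[0,1]$ and $\gamma_2\le12\ell^3$.

**Algorithm B.** Start with the admissible matrix $c$ whose off-diagonal entries are 1. Repeat the following steps $\lceil\log_2(n^2k)\rceil$ times, and then return the tree of $c$.

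1. For each $0\le i<I$ and $s\in\{+1,-1\}$, find $G_i^s\in\mathcal G$ that maximizes, to within $1/k$,
$$\sum_{x,y}\Big[s\big(\hat p_{xy}-w_xw_yc(x,y)\big)-t_iw_xw_y\Big]G(x,y).$$
2. Set $b=c+\sum_{i<I}\beta t_i\,(G_i^{+1}-G_i^{-1})$.
3. Replace $c$ by the admissible matrix fitted to $b$ in Lemma 3.8 below.

Step 1 consists of semidefinite programs, which estimate where $c$ is too low or too high by more than $t_i$.

### 3.2. Approximation proof

**Theorem 3.1.** *Let the input be $k$ independent samples from any oncogenetic tree $T$ with $n\ge2$ leaves.*

*(a) Algorithm A uses $O(kn^2)$ real arithmetic operations, including square roots, and returns a tree $T^*$ with*
$$E\|P_T-P_{T^*}\|_1=O\Big(n\sqrt{\frac{\log n}{k}}\Big).$$

*(b) Algorithm B runs in time polynomial in $n$ and $k$. For every $M\ge1$ with $E|X|^3\le M^3$, its output satisfies*
$$E\|P_T-P_{T^*}\|_1=O\Big(M^{3/2}\log^4(nk)\sqrt{\frac nk}\Big).$$

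*The implied constants are absolute, and Algorithm B need not know $M$.*

Part (b) applies even when most individual distances cannot be estimated. For example, if $M$ is bounded and $k$ is nearly linear in $n$, then almost no pair of events is ever seen together.

The proof has three stages. Lemma 3.1 moves the leaves of $T$ so that their probabilities equal the observed frequencies. Lemmas 3.2 and 3.3 bound the distance between two such trees in terms of pair probabilities. The remaining lemmas show that the algorithms fit the pair probabilities well enough.

Let $h$ be the depth function of $T$. On $L'$, define $\tilde h(x,x)=-\log w_x$ and
$$\tilde h(x,y)=\min\{h(x,y),-\log w_x,-\log w_y\}\qquad(x\ne y).$$

**Lemma 3.1.** *The function $\tilde h$ is the depth function of a tree $\tilde T$, and $\|P_T-P_{\tilde T}\|_1\le2\sum_{x\in L}|p_x-w_x|$.*

**Proof.** View $T$ as a metric tree, and attach an infinite ray at each leaf. On the line from the root through $x\in L'$, choose the point at depth $-\log w_x$, and hang a new leaf $x$ there by an edge of length 0. These leaves and the root span a tree with depth function $\tilde h$.

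Place a Poisson process of rate 1 on the extended tree, and let $\zeta_x$ be the depth of its first point on the line through $x$. The sets $\{x:\zeta_x>-\log p_x\}$ and $\{x:\zeta_x>-\log w_x\}$ have laws $P_T$ and $P_{\tilde T}$. They disagree at $x$ with probability $|p_x-w_x|$. ■

The pair probabilities of $\tilde T$ are $\tilde p_{xx}=w_x$ and
$$\tilde p_{xy}=\min\{w_xw_ye^{h(x,y)},\,w_x,\,w_y\}\qquad(x\ne y). \tag{4}$$
These formulas hold on all of $L$.

The next lemma bounds the weighted distance of Robinson and Foulds (1979). Empty maxima are 0.

**Lemma 3.2.** *Let $g,g'$ be depth functions on a finite ordered set $S$, with $g(x,x)=g'(x,x)$ for all $x$. Then*
$$\sum_A|\mu_g(A)-\mu_{g'}(A)|\le6\sum_{y\in S}\ \max_{x\in S,\ x<y}|g(x,y)-g'(x,y)|.$$

**Proof.** The function $f=\min(g,g')$ is a depth function with the same diagonal, and $\Pi_f(t)$ refines $\Pi_g(t)$. A class that splits into $j\ge2$ classes contributes $j+1\le3(j-1)$ sets to the symmetric difference of the two partitions. Hence
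$$\sum_A|\mu_g(A)-\mu_f(A)|\le3\int_0^\infty\big(|\Pi_f(t)|-|\Pi_g(t)|\big)\,dt.$$
An element $y$ is the first member of a class of $\Pi_g(t)$ exactly when $\max_{x<y}g(x,y)\le t<g(y,y)$, and likewise for $f$. Counting classes by their first members, the integral equals
$$\sum_y\Big(\max_{x<y}g(x,y)-\max_{x<y}f(x,y)\Big)\le\sum_y\max_{x<y}|g(x,y)-g'(x,y)|.$$
Add the same bound with $g'$ in place of $g$. ■

**Lemma 3.3.** *Let $Q,Q'$ be generated by two trees on the same set of at most $n$ events, with pair probabilities $q_{xy},q'_{xy}$. Suppose that $q_{xx}=q'_{xx}=w_x>0$ for all $x$. Whatever the two topologies,*
$$\|Q-Q'\|_1\le24\,n\max_{x,y}\Big|\sqrt{q_{xy}}-\sqrt{q'_{xy}}\Big| \tag{5}$$
*and, summing over ordered pairs,*
$$\|Q-Q'\|_1\le6\sum_{x,y}|q_{xy}-q'_{xy}|. \tag{6}$$

**Proof.** Let $g,g'$ be the depth functions, and order the events by decreasing $w_x$. For $\theta\in[0,1]$, generate $Y_\theta$ by rule (2) with weights $\mu_\theta=(1-\theta)\mu_g+\theta\mu_{g'}$. This set need not come from a tree. It has law $Q$ at $\theta=0$ and $Q'$ at $\theta=1$, and
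$$\Pr(x,y\in Y_\theta)=\exp\Big(-\sum_{A\cap\{x,y\}\ne\emptyset}\mu_\theta(A)\Big)=q_{xy}^{1-\theta}(q'_{xy})^\theta. \tag{7}$$

Fix a function $F$ on subsets with $|F|\le1$. We differentiate as in Russo's (1981) formula. If $Y^A$ is the set left after all deletions other than that of $A$, then
$$\frac{\partial\,EF(Y_\theta)}{\partial\mu_\theta(A)}=e^{-\mu_\theta(A)}E\big[F(Y^A\setminus A)-F(Y^A)\big]=E\big[F(Y_\theta\setminus A)-F(Y_\theta)\big].$$
Consequently,
$$\frac d{d\theta}EF(Y_\theta)=E\sum_A\big(\mu_{g'}(A)-\mu_g(A)\big)\big(F(Y_\theta\setminus A)-F(Y_\theta)\big).$$

Condition on $Y_\theta=S$. The last factor depends only on $B=A\cap S$, is at most 2 in absolute value, and vanishes for $B=\emptyset$. The classes of the restriction $g|_S$ are the nonempty intersections of $S$ with classes of $g$. Thus
$$\sum_{A:\,A\cap S=B}\mu_g(A)=\mu_{g|_S}(B)\qquad(B\ne\emptyset),$$
and likewise for $g'$. Group the terms by $B$ and apply Lemma 3.2 on $S$. Integrating over $\theta$ and maximizing over $F$ gives
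$$\|Q-Q'\|_1\le12\int_0^1E\sum_{y\in Y_\theta}\ \max_{x\in Y_\theta,\ x<y}|g(x,y)-g'(x,y)|\;d\theta. \tag{8}$$
Here $g(x,y)-g'(x,y)=\log q_{xy}-\log q'_{xy}$.

Let $\rho$ be the maximum in (5). For $x<y$, both $q_{xy}$ and $q'_{xy}$ are at least $w_xw_y\ge w_y^2$. The mean value theorem, applied to their square roots, gives $|g(x,y)-g'(x,y)|\le2\rho/w_y$. Since $\Pr(y\in Y_\theta)=w_y$, each $y$ contributes at most $24\rho$ to (8). This proves (5).

For (6), replace the maximum in (8) by a sum and use (7), together with
$$\int_0^1q^{1-\theta}(q')^\theta\,|\log q-\log q'|\,d\theta=|q-q'|.\qquad■$$

The cancellation of $w_y$ is what removes $p_{\min}$. A rare event may be badly placed, but (8) charges for it only when it occurs.

Put $\Delta=\max_{x,y\in L}|\sqrt{\hat p_{xy}}-\sqrt{p_{xy}}|$.

**Lemma 3.4.** *We have $E\Delta=O(\sqrt{\log n/k})$. The output of Algorithm A satisfies*
$$\max_{x,y\in L'}\big|\sqrt{q_{xy}}-\sqrt{\tilde p_{xy}}\big|\le12\Delta+1/\sqrt k.$$

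**Proof.** The Kullback-Leibler divergence between Bernoulli laws with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. Chernoff's bound and a union bound give $\Pr(\Delta\ge t)\le2n^2e^{-kt^2}$. Integrating, $E[k\Delta^2]\le1+\log(2n^2)$.

We claim that
$$\big|\sqrt{\tilde p_{xy}}-\sqrt{\hat p_{xy}}\big|\le4\Delta. \tag{9}$$
Take $x\ne y$ with $p_y\le p_x$. If $\sqrt{p_y}<\Delta$, both square roots lie in $[0,\sqrt{w_y}]\subseteq[0,2\Delta]$. Otherwise write
$$\sqrt{w_xw_ye^{h(x,y)}}=\sqrt{p_{xy}}\,(1+u)(1+v),$$
where $|u|\le\Delta/\sqrt{p_x}\le1$ and $|v|\le\Delta/\sqrt{p_y}\le1$. As $p_{xy}\le p_y$, this number is within $3\Delta$ of $\sqrt{p_{xy}}$, and so within $4\Delta$ of $\sqrt{\hat p_{xy}}$. The truncation in (4) can only bring it closer, because $\hat p_{xy}\le\min(w_x,w_y)$. This proves (9).

If $r\ge4\Delta$, then (9) gives $v_r\le\tilde h$. Applying (1) along paths gives $h_r\le\tilde h$, so the test in Step 3 succeeds by (9). The final $r$ is therefore at most $\max\{1/\sqrt k,8\Delta\}$. At termination, the test and the inequality $h_r\ge v_r$ give $|\sqrt{q_{xy}}-\sqrt{\hat p_{xy}}|\le r$. Combine this with (9). ■

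We turn to Algorithm B. For sparse data, the sum of the absolute errors in $\hat p_{xy}$ is too large to use in (6). These errors do, however, cancel in a weaker norm. Put $\nu=\|\hat p-\tilde p\|_{\infty\to1}$.

**Lemma 3.5.** $E\nu\le22\sqrt{nE|X|^3/k}$.

**Proof.** Let $\sigma_x^2=E[|X|^2\mathbf 1_{x\in X}]$. By Cauchy-Schwarz, $\sum_x\sigma_x\le\sqrt{nE|X|^3}$.

First consider the symmetric matrix $\hat p-p$. For $a\in[-1,1]^L$, write $a(S)=\sum_{x\in S}a_x$. Polarization gives
$$\|\hat p-p\|_{\infty\to1}\le2\sup_a\Big|\frac1k\sum_ia(X_i)^2-E\,a(X)^2\Big|.$$
Symmetrize with independent random signs $\omega_i$, at the cost of a factor 2. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$E\sup_z\Big|\sum_i\omega_i\phi_i(z_i)\Big|\le2E\sup_z\Big|\sum_i\omega_iz_i\Big|$$
over any bounded set of vectors $z$, when the $\phi_i$ are 1-Lipschitz and vanish at 0. Given the samples, $a(X_i)^2$ is such a function of $z_i=2|X_i|a(X_i)$, since $|a(X_i)|\le|X_i|$. Therefore
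$$E\|\hat p-p\|_{\infty\to1}\le\frac{16}k\sum_xE\Big|\sum_i\omega_i|X_i|\mathbf 1_{x\in X_i}\Big|\le\frac{16}{\sqrt k}\sum_x\sigma_x.$$

Next we show that, for $p_y\le p_x$,
$$E|\tilde p_{xy}-p_{xy}|\le\frac{3p_{xy}}{\sqrt{kp_y}}. \tag{10}$$
For $x=y$ this follows from the variance of $w_y$. For $x\ne y$, let $d_x=|w_x/p_x-1|$, so that $Ed_x^2\le1/(kp_x)$. By (4) and $p_{xy}\le\min(p_x,p_y)$,
$$|\tilde p_{xy}-p_{xy}|\le p_{xy}(d_x+d_y+d_xd_y).$$
If $kp_y\ge1$, Cauchy-Schwarz gives (10). If $kp_y<1$, use
$$\tilde p_{xy}\le w_xw_y\min\{e^{h(x,y)},k\},\qquad E[w_xw_y]\le p_xp_y+p_{xy}/k.$$
These give $E\tilde p_{xy}\le2p_{xy}$, and (10) follows again.

Finally, $\sum_xp_{xy}=E[|X|\mathbf 1_{y\in X}]\le\sigma_y\sqrt{p_y}$. Summing (10) over ordered pairs gives $E\|\tilde p-p\|_{\infty\to1}\le6\sum_y\sigma_y/\sqrt k$. ■

To exploit this cancellation, we show that the pairs on which one tree exceeds another form a simple pattern. We use the heavy paths of Sleator and Tarjan (1983).

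**Lemma 3.6.** *For admissible $c,c'$ and real $t$, the matrix $\mathbf 1\{c(x,y)-c'(x,y)>t\}$ belongs to $\mathcal G$.*

**Proof.** Take any real numbers $a_x,b_x$, for $x\in L'$. Replace them by their ranks, with equal numbers receiving equal ranks, and write the ranks with $\ell$ bits. Then $b_x<a_y$ exactly when the first differing bit is 0 in $b_x$ and 1 in $a_y$. For each position of that bit, the corresponding indicator is an inner product of vectors that are zero or are basis vectors indexed by the preceding bits. Thus $\gamma_2(\mathbf 1\{b_x<a_y\})\le\ell$.

Now consider
$$K(x,y)=\mathbf 1\{\min(a_x,a_y)>\min(b_x,b_y)\},\qquad Z=\{x:b_x<a_x\}.$$
This matrix is 1 when both indices are in $Z$, and 0 when neither is. For $x\in Z$ and $y\notin Z$ it equals $\mathbf 1\{b_x<a_y\}$, and the remaining case is symmetric. Hence $\gamma_2(K)\le1+2\ell\le3\ell$.

In the tree of $c$, join each internal vertex to one child having the most descendant leaves. This partitions the vertices into heavy paths. Descending along any other edge at least halves the number of leaves, so a root-to-leaf path meets at most $\ell$ heavy paths.

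Let $E_j(x,y)$ indicate that the paths to $x$ and $y$ both have a $j$th heavy path, and that it is the same one. Then $\gamma_2(E_j)\le1$. The matrix $J_j=E_j-E_{j+1}$ indicates that their last common heavy path is the $j$th, and $\gamma_2(J_j)\le2$.

Let $f_j(x)$ be the exponential of the depth of the last vertex of the path to $x$ that lies on its $j$th heavy path. Set $f_j(x)=0$ if there is no such heavy path. When $J_j(x,y)=1$, we have $c(x,y)=\min\{f_j(x),f_j(y)\}$.

Define $J'_j$ and $f'_j$ from $c'$ in the same way. Entrywise,
$$\mathbf 1\{c-c'>t\}=\sum_{j,j'\le\ell}J_j\,J'_{j'}\,K_{jj'},$$
where $K_{jj'}$ is the matrix $K$ for $a=f_j$ and $b=f'_{j'}+t$. Its $\gamma_2$ norm is at most $\ell^2\cdot2\cdot2\cdot3\ell$. ■

Write $\|u\|_w=\sum_{x,y\in L'}w_xw_y|u(x,y)|$, and put $\tilde c=e^{\tilde h}$ and $\xi=48\ell^3\nu+1/k$. The use of (3) in the next proof follows the analysis of sparse community detection by Guédon and Vershynin (2016).

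**Lemma 3.7.** *In each round of Algorithm B,*
$$\|b-\tilde c\|_w\le7\beta\|c-\tilde c\|_w+2I\xi+2/k.$$

**Proof.** Let $u=\tilde c-c$, so that $|u|\le k$. By Lemma 3.6, $H_i^s=\mathbf 1\{su>t_i\}$ is feasible in Step 1. The coefficient of $G(x,y)$ in that step is
$$w_xw_y\big(su(x,y)-t_i\big)+s(\hat p_{xy}-\tilde p_{xy}).$$
Since $0\le G_i^s\le1$, we have, entrywise,
$$(su-t_i)(H_i^s-G_i^s)=|su-t_i|\,|H_i^s-G_i^s|.$$
Compare the objective values of $G_i^s$ and $H_i^s$, and apply (3) with $\gamma_2(G_i^s-H_i^s)\le24\ell^3$. This gives
$$\big\|(su-t_i)(H_i^s-G_i^s)\big\|_w\le\xi. \tag{11}$$

We next claim that, for $z\le k$ and any $g_i\in[0,1]$,
$$\Big|\sum_{i<I}\beta t_ig_i-z_+\Big|\le\tau+7\beta z_++\sum_{i<I}|z-t_i|\,\big|g_i-\mathbf 1\{z>t_i\}\big|. \tag{12}$$
The sum $\sum_{i<I}\beta t_i\mathbf 1\{z>t_i\}$ is 0 when $z\le\tau$. Otherwise it telescopes to $t_j-\tau$, where $z\le t_j<(1+\beta)z$. In both cases it is within $\tau+\beta z_+$ of $z_+$.

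Now replace the indicators by the $g_i$. Indices with $|z-t_i|\ge\beta t_i$ are covered by the last sum in (12). Every other index satisfies $z/(1+\beta)<t_i<z/(1-\beta)$. Since $(1+\beta)/(1-\beta)\le(1+\beta)^3$, there are at most three such indices, and each contributes at most $2\beta z_+$. This proves (12).

Apply (12) with $z=su(x,y)$ and $g_i=G_i^s(x,y)$, for both signs. Multiply by $w_xw_y$ and sum. The lemma follows from (11), the identity $u=u_+-(-u)_+$, and $\tau\sum_{x,y}w_xw_y\le1/k$. ■

The matrix $b$ need not come from a tree. We must restore that property before applying Lemma 3.6 again.

**Lemma 3.8.** *From a rational matrix $b$ one can compute, in time polynomial in its size and in $n$ and $k$, an admissible $c'$ such that every admissible $c^\circ$ satisfies*
$$\|c'-c^\circ\|_w\le(\alpha+1)\|b-c^\circ\|_w+1/k.$$

**Proof.** Average $b$ with its transpose and clip its entries to $[1,k]$. Neither operation increases its distance from $c^\circ$.

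Make $kw_x$ copies of each event $x$. Prescribe distance $k+1-b(x,y)$ between copies of distinct events $x,y$, and distance 1 between copies of the same event. The same construction applied to $c^\circ$ yields an ultrametric. Fact 2.1 therefore finds an ultrametric whose total error over ordered pairs is at most $\alpha k^2\|b-c^\circ\|_w$.

Choose one copy of each event independently and uniformly. For $x\ne y$, let $c''(x,y)$ be $k+1$ minus the fitted distance between the chosen copies. Then
$$E\sum_{x\ne y}w_xw_y|c''(x,y)-b(x,y)|\le\alpha\|b-c^\circ\|_w.$$
The method of conditional expectations finds a choice that does at least as well as the average. Its weighted off-diagonal distance from $c^\circ$ is at most $(\alpha+1)\|b-c^\circ\|_w$.

Round $c''$ down to multiples of $\tau$, which adds at most $1/k$. Set $c'(x,x)=1/w_x$ and
$$c'(x,y)=\min\{\max(c''(x,y),1),\,1/w_x,\,1/w_y\}\qquad(x\ne y).$$
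Inequality (1) for distinct events is preserved by nondecreasing maps and by entrywise minima, and $c'(x,y)\le c'(x,x)$. Thus $c'$ is admissible. The final clipping moves no entry farther from $c^\circ$. ■

**Proof of the Theorem.** (a) Lemmas 3.1 and 3.4, together with (5), give
$$E\|P_T-P_{T^*}\|_1\le\frac{2n}{\sqrt k}+24n\Big(12E\Delta+\frac1{\sqrt k}\Big)=O\Big(n\sqrt{\frac{\log n}k}\Big).$$
Computing $\hat p$ takes $O(kn^2)$ operations. Each round takes $O(n^2)$ operations using a maximum spanning tree, and logarithms can be avoided by working with $e^{v_r}$. The test succeeds once $r\ge1$, so there are $O(\log 2k)$ rounds.

(b) Initially $\|c-\tilde c\|_w\le n^2$. By Lemmas 3.7 and 3.8 and the choice of $\beta$, each round replaces an error $d$ by at most $d/2+O(I\xi)$. The final matrix therefore satisfies $\|c-\tilde c\|_w=O(I\xi)$. Lemma 3.1 and (6) give
$$E\|P_T-P_{T^*}\|_1\le2\sum_x\sqrt{p_x/k}+O\big(I(\ell^3E\nu+1/k)\big).$$
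We have $\sum_x\sqrt{p_x}\le\sqrt{nE|X|}\le\sqrt{nM^3}$, so Lemma 3.5 yields the stated bound.

The algorithm solves $O(\log^2(nk))$ bounded, strictly feasible semidefinite programs to accuracy $1/k$. It also fits $O(\log(nk))$ ultrametrics on at most $nk$ points. The rounding in Lemma 3.8 keeps the entries of $c$ at $O(\log(nk))$ bits. The running time is thus polynomial. ■

## 4. LOWER BOUNDS FOR RECONSTRUCTION

### 4.1. Sparse tumors

A standard argument of Assouad's type shows that Theorem 3.1(b) is nearly sharp for bounded $M$.

**Proposition 4.1.** *For every estimator and all $n\ge2$ and $k\ge1$, some oncogenetic tree with $E|X|^3\le1$ forces expected $L_1$ error $\Omega(\min\{1,\sqrt{n/k}\})$.*

**Proof.** Put $\lambda=\frac14\min\{1,\sqrt{n/k}\}$. Attach all events to the root, and form $\lfloor n/2\rfloor$ pairs $(x_i,y_i)$. For signs $s_i$, give $x_i$ probability $(1+s_i\lambda)/(4n)$ and $y_i$ probability $(1-s_i\lambda)/(4n)$. Give any leftover event probability $1/(4n)$. Then $E|X|=1/4$, and independence gives $E|X|^3\le\frac14+\frac3{16}+\frac1{64}<1$.

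The probability of $\emptyset$ is at least $3/4$ and does not depend on the signs. Hence the probability of the outcome $\{x_i\}$ depends only on $s_i$, and its two values differ by at least $\lambda/(4n)$.

The laws of the $k$ samples for sign vectors differing in one place have Kullback-Leibler divergence at most $8k\lambda^2/n\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over the signs, any estimator therefore has expected error at least $\lambda/(16n)$ at $\{x_i\}$. Sum over $i$. ■

### 4.2. Unrestricted trees

The *planted clique hypothesis* asserts the following for each fixed $\eta\in(0,1/2)$. No randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\eta}\rceil$ random vertices, with its two error probabilities summing to at most $1/3$ for all large $N$.

Its use for statistical lower bounds follows Berthet and Rigollet (2013). Our hard trees combine many copies of the planted biclique distribution of Feldman *et al.* (2017).

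**Theorem 4.2.** *Assume the planted clique hypothesis, and fix $\delta\in(0,1)$. No randomized polynomial-time algorithm, given $k=\lceil n^{2-\delta}\rceil$ samples, returns an oncogenetic tree with expected $L_1$ error at most $1/5$ for all large $n$ and all trees with $p_{\min}\ge1/4$.*

**Proof.** Suppose that such a learner exists. Given a graph on $N$ vertices, set
$$\lambda=\frac{\lceil N^{1/2-\delta/16}\rceil}N,\quad n=\lfloor N^{1/(2-\delta/2)}\rfloor,\quad n_0=\lfloor n/4\rfloor,\quad m=\lfloor1/\lambda\rfloor.$$
Then $k+n+n_0=o(N)$ and $\lambda\to0$. For large $N$, we also have $\lambda n\ge n^{\delta/8}/2$ and $m\le n$.

*The test.* Fix disjoint sets of $k$ training vertices, $n$ test vertices and $n_0$ column vertices. Draw independent $\mathrm{Bin}(n_0,\lambda)$ numbers $s_2,\dots,s_m$. Answer "no clique" if any lies outside $J=[n_0\lambda/2,\,2n_0\lambda]$.

Otherwise, assign the column vertices to distinct, uniformly random events of $L$. Among the other events, choose uniformly random disjoint groups $A_2,\dots,A_m$ of sizes $s_2,\dots,s_m$. There is room, since $\sum_j s_j\le2n_0$.

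For each training or test vertex $v$, form a set $S_v$. It contains an event assigned to a column vertex exactly when that vertex is not adjacent to $v$. It contains each other event independently with probability $1/2$. For training vertices only, delete each $A_j$, $j\ge2$, from $S_v$ independently with probability $\lambda$.

Run the learner on the training sets, and let $Q$ be the distribution of its tree. Answer "clique" exactly when some test set has $Q(S_v)>n^22^{-n}$. These probabilities are computable in polynomial time by dynamic programming on the tree.

*No clique.* The test sets are uniform and independent of $Q$. At most $2^n/n^2$ sets exceed the threshold, so the test errs with probability at most $1/n$.

*A planted clique.* Drawing $t$ of $N$ two-colored balls with and without replacement gives laws within $4t/N$ in $L_1$ (Diaconis and Freedman, 1980). At a cost of $o(1)$, we may thus assume that the vertices used belong to the clique independently with probability $\lambda$.

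Let $A_1$ be the set of events assigned to clique vertices. Its size $s_1$ is $\mathrm{Bin}(n_0,\lambda)$. By Chernoff's bound, all of $s_1,\dots,s_m$ lie in $J$ with probability $1-o(1)$. Condition on this event. The sizes remain independent and identically distributed, and given them, $(A_1,\dots,A_m)$ is a uniformly random tuple of disjoint sets.

Given the groups, the training sets are independent samples from a tree distribution $P$. In this tree, each group hangs from a hidden child of the root, reached with probability $1-\lambda$. The other events hang from the root, and all edges into leaves have label $1/2$. Thus $p_{\min}\ge1/4$. Since $P$ does not depend on the numbering of the groups, the law of $(A_1,\dots,A_m,Q)$ is invariant under renumbering them.

Let $R_j$ be uniform on the subsets of $L\setminus A_j$, and let $B=\{S:Q(S)\le n^22^{-n}\}$. With probability $1-o(1)$, some test vertex is in the clique. Given the groups and $Q$, the set of the first such vertex has law $R_1$. The test therefore errs with probability at most
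$$E\,R_1(B)+o(1)=E\,\frac1m\sum_jR_j(B)+o(1).$$

Let $C$ be the family of sets disjoint from at least one group. Counting its members gives
$$Q(B\cap C)\le n^2m\,2^{-n_0\lambda/2}=o(1).$$
Considering the cases in which exactly one hidden vertex is not reached gives
$$P(B\cap C)\ge\lambda(1-\lambda)^{m-1}\sum_jR_j(B)\ge\frac1{3m}\sum_jR_j(B)$$
for large $N$, since $m\lambda(1-\lambda)^{m-1}\to1/e$. The error probability is thus at most
$$\tfrac32E\|P-Q\|_1+o(1)\le\tfrac3{10}+o(1).$$
The two error probabilities sum to less than $1/3$ for large $N$, a contradiction. ■

Under the hypothesis, then, no polynomial-time algorithm has error $O(n^a\,\mathrm{polylog}(nk)/\sqrt k)$ for all $n$, $k$ and $T$ with a fixed $a<1$. Since $M=n$ is always allowed, the factor $M^{3/2}$ in Theorem 3.1(b) also cannot be replaced by $M^a$ with $a<1/2$.

## 5. DISCUSSION AND FURTHER WORK

For data generated by an oncogenetic tree, rare events are no obstacle to learning the distribution, and they need not be discarded before fitting. The number of aberrations per tumor matters more. When its third moment is bounded, nearly linearly many samples suffice in polynomial time. Without such a bound, nearly quadratically many suffice, and under the planted clique hypothesis the exponent 2 cannot be lowered.

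Several questions remain. Under that hypothesis, the best exponent of $M$ in Theorem 3.1(b) lies between $1/2$ and $3/2$, and we have not determined it. We have not optimized the logarithmic factors or the constants, and neither algorithm has been tested on tumor data. Algorithm B in particular would benefit from a simpler substitute for its semidefinite programs.

Finally, the model absorbs independent false negatives into the labels of the leaf edges, but it does not cover false positives. It would be useful to extend (8) to that setting.
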